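# Learning after Stabilization: Exact Identification Rates for Krasovskii-Stable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A stabilizing controller drives the data toward a single point, so persistent excitation fails once it is deployed. We ask whether learning stops as well. We work in the setting of Krasovskii-constrained reinforcement learning (KCRL), where the dynamics are deterministic and lie in a Gaussian reproducing kernel Hilbert space. From $T$ steps of one generic converging trajectory in $\mathbb R^d$, the model and its Jacobian can be recovered on any ball, and the optimal worst-case error is
$$\exp\Big(-\frac{1+o(1)}{2d}\,(d!\,\eta\,T)^{1/d}\log T\Big).$$
The best adaptive experiment obeys the same law with $\eta=1$, so stability costs only a constant factor in samples. We identify the efficiency $\eta$ as an algebraic invariant of the closed loop. Linear loops are the least efficient, with $\eta\to0$ as their time scales separate, whereas almost every nonlinear loop has $\eta\ge2^{1-d}$. In the plane, the generic efficiency follows a Fibonacci staircase. We also determine, with its exact constant, the measurement precision that a given accuracy requires.

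## 1 Introduction

Model-based reinforcement learning (RL) alternates between fitting a model and deploying a policy. The KCRL method of Lale et al. [1] makes this loop stable by imposing Krasovskii's matrix inequality on the closed-loop Jacobian. Its guarantee rests on a first epoch of persistently exciting data. In later epochs it runs a stabilizing policy and keeps refitting the model.

Those later data are highly degenerate. The constraint makes the closed loop a contraction, so the samples converge geometrically to the equilibrium. Only $O(\log(1/r))$ of them ever lie at distance more than $r$ from it, and arguments based on excitation or on filling the state space give nothing. This leads to our question.

> *Once a Krasovskii-stable policy is running, how much does its trajectory still reveal about the dynamics, and which stable loops reveal the most?*

**Contributions.** We answer both parts for generic trajectories in every dimension.

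1. We find the optimal error as a function of the number of samples and their precision, with matching constants in the upper and lower bounds (Theorem 1). With exact data, accuracy $\varepsilon$ takes $1/\eta+o(1)$ times as many samples as the best experiment that may query arbitrary points.
2. We show that
$$\eta=\frac{a_1\cdots a_d}{\omega^d}.$$
Here the $a_i$ are the decay rates of the linearization, and $\omega$ is the supremum, over polynomial observables, of the decay rate along the trajectory divided by the degree.
3. For a given spectrum, linear loops minimize $\eta$ and generic nonlinear loops maximize it. The maximum is at least $2^{1-d}$, and this constant is sharp (Theorem 2).
4. For planar loops, the generic efficiency is given by a function studied in connection with Nagata's conjecture on plane curves (Theorem 3). Known results then give it explicitly for most spectra.

## 2 Related Work

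*Identification from one trajectory.* Finite-sample guarantees for nonlinear models usually rely on planned or random excitation [1, 2, 3]. Boullé et al. [4] prove generic identifiability from one experiment for finite dictionaries. Shumaylov et al. [5] study uniqueness among analytic vector fields, and observe that a linear spiral is a uniqueness set. For linear maps, multiplicative independence of the eigenvalues appears in the cyclicity theorem of Bayart and Tapia-García [6] on the Fock space. The uniqueness results in [4, 5, 6] give no rate for an infinite-dimensional class along a converging orbit. To our knowledge, Theorem 1 is the first such rate for $d\ge2$.

*Kernel approximation.* Karvonen and Suzuki [7] show that in one dimension any $T$ distinct points give Gaussian-kernel error $(T!)^{-1/2}$ up to an exponential factor. This contains the case $d=1$ of our result with exact data. In higher dimensions the position of the points matters, since they can lie close to an algebraic hypersurface. Kernel methods for Taylor data and Koopman eigenfunctions at an equilibrium are developed in [8, 9].

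*Valuations.* The number $\omega$ is a Waldschmidt-type constant of a monomial valuation. Dumnicki et al. [10] computed its generic planar value over a large range. Their staircase also occurs in symplectic geometry [11]. Tevelev [12], building on OpenAI's proof of Nagata's conjecture, treats weight ratios above nine, and Ito [13] gives related results in higher dimensions. We use the planar values as stated and claim only their connection with learning.

*Borrowed techniques.* Proposition 4 is a weighted form of the Schwarz lemmas of Bombieri and Waldschmidt [14, 15]. The proof of Theorem 2(iii) uses the standard degeneration to initial terms (see [13]). It changes two weights at a time, as Buse and Hind [16] do for ellipsoids.

## 3 Preliminaries

### 3.1 Control Problem

Consider the system
$$x_{t+1}=F(\phi_t),\qquad \phi_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^p,\qquad d=n+p. \tag{1}$$
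We allow $p=0$, in which case only a closed-loop map is learned. The policy $\pi$ is real-analytic and Lipschitz, and $G(x)$ denotes the Jacobian of $x\mapsto F(x,\pi(x))$.

### 3.2 Stability

We assume that $\pi$ satisfies the Krasovskii constraint: for some $M\succ0$ and $\epsilon>0$,
$$G(x)^\top MG(x)-M\preceq-\epsilon I\qquad\text{for all }x\in\mathbb R^n. \tag{2}$$
The closed loop is then a contraction in the norm $|x|_M=(x^\top Mx)^{1/2}$. It has a unique equilibrium $x_e$, and $\phi_t$ converges geometrically to $\phi_e=(x_e,\pi(x_e))$.

For any Lipschitz feature map $z$, it follows that
$$\sum_{t<T}z(\phi_t)z(\phi_t)^\top=T\,z(\phi_e)z(\phi_e)^\top+O(1).$$
All eigenvalues of the design matrix except one stay bounded, so persistent excitation is impossible.

### 3.3 System Dynamics

Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-|\phi-\phi'|^2/2}$. Other bandwidths reduce to this one by scaling. We assume $F=F^0+F^1$, where $F^0$ is a known affine map and the components of $F^1$ lie in $\mathcal H$. The Gaussian model of [1] has $F^0=0$, and we include $F^0$ so that linear systems belong to the class.

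Every derivative of $h\in\mathcal H$ is bounded on $\mathbb R^d$ by a constant times $\|h\|_{\mathcal H}$. In particular, $F$ has a finite Lipschitz constant $L_F$.

The space $\mathcal H$ is translation invariant, so we take $\phi_e=0$ in the analysis. Its elements are the real functions $h=e^{-|\phi|^2/2}g$, with $g=\sum_\gamma g_\gamma\phi^\gamma$, for which
$$\|h\|_{\mathcal H}^2=\|g\|_{\mathcal F}^2:=\sum_\gamma\gamma!\,|g_\gamma|^2<\infty;$$
see [17]. We also use $\|\cdot\|_{\mathcal F}$ for series with complex coefficients.

### 3.4 Approximation Guarantees

Let $\mathcal X\subset\mathbb R^d$ be any closed ball containing the trajectory. Let $B\subset\mathbb C^d$ be a closed ball, centered at $0$ and of radius $R$, that contains the $1$-neighborhood of $\mathcal X$. We write $\|\cdot\|_{\mathcal X}$ and $\|\cdot\|_B$ for the supremum norms. Constants $C,c>0$ may change from line to line.

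Let $\mathsf T_kg$ be the Taylor polynomial of $g$ of degree $k\ge1$. Cauchy–Schwarz and the identity $\sum_{|\gamma|=j}|z^\gamma|^2/\gamma!=|z|^{2j}/j!$ give
$$\|g\|_B\le C\|g\|_{\mathcal F},\qquad \|g-\mathsf T_kg\|_B\le C^kk^{-k/2}\|g\|_{\mathcal F}. \tag{3}$$
If $P$ and $P_1P_2$ are polynomials of degree at most $k$, then
$$\begin{gathered}\|P\|_{\mathcal F}\le C^kk^{k/2}\|P\|_B,\qquad \|P\|_B\le C^k\|P\|_{\mathcal X},\\ \|P_1\|_B\|P_2\|_B\le C^k\|P_1P_2\|_B.\end{gathered} \tag{4}$$
The first two bounds hold because the largest coefficient of $P$ and its supremum on a fixed real or complex ball are comparable up to a factor $C^k$. The third is the Gelfond–Mahler inequality [18].

## 4 Learning Framework

### 4.1 Data Collection

Data from $u_t=\pi(x_t)$ lie on the graph of $\pi$. If $\pi$ is affine, they cannot determine $F$ off that graph. When $p>0$ we therefore add a vanishing probe:
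$$u_t=\pi(x_t)+\xi_t,\qquad \xi_{t+1}=S\xi_t. \tag{5}$$
The matrix $S$ is diagonal with entries in $(0,1)$, and $\xi_0$ may be arbitrarily small. The total probing energy is finite, and the conclusions of Section 3.2 on convergence and excitation still hold.

The state-action pair now evolves autonomously, $\phi_{t+1}=f(\phi_t)$, where
$$f(x,u)=\big(F(x,u),\ \pi(F(x,u))+S(u-\pi(x))\big).$$

### 4.2 Model Learning

The learner records each state and state-action pair with error at most $\sigma\ge0$. These errors affect only the records, which we denote by $\tilde x_t$ and $\tilde\phi_t$.

**Algorithm 1.**

1. Run (1) and (5) for $T$ steps.
2. For each $i$, choose $\hat F_i\in F_i^0+\mathcal H$ that minimizes $\|\hat F_i-F_i^0\|_{\mathcal H}$ subject to $|\hat F_i(\tilde\phi_t)-(\tilde x_{t+1})_i|\le(1+L_F)\sigma$ for all $t<T$.

For $\sigma=0$ this is kernel interpolation. The information in the data is measured by
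$$\mathcal E(T,\sigma)=\sup\big\{\|h\|_{\mathcal X}:\ \|h\|_{\mathcal H}\le1,\ \ |h(\phi_t)|\le\sigma\text{ for }0\le t<T\big\}.$$
We allow $T=\infty$. Define $\mathcal E'(T,\sigma)$ in the same way, with $\|\nabla h\|_{\mathcal X}$ in place of $\|h\|_{\mathcal X}$.

**Proposition 1 (Optimal Error).** *Suppose (2) holds and $|\xi_0|$ is small enough. There are $C,c>0$, independent of $T$ and $\sigma$, with the following properties.*

*(i) Algorithm 1 satisfies $\|\hat F-F\|_{\mathcal X}\le C\mathcal E(T,\sigma)$.*

*(ii) Some system $F'$, within $\mathcal H$-distance $1$ of $F$, satisfies (2) with margin $\epsilon/2$, generates the same data as $F$ up to error $\sigma$, and has $\|F'-F\|_{\mathcal X}\ge c\,\mathcal E(T,\sigma)$.*

*Both statements also hold for Jacobians, with $\mathcal E'$ in place of $\mathcal E$.*

The proof is in Appendix A. Thus $\mathcal E$ and $\mathcal E'$ are the optimal worst-case errors up to constants, even for a learner who knows that the system is Krasovskii-stable.

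## 5 Main Result: Exact Learning Rate of a Stable Loop

Our results concern any orbit $\phi_{t+1}=f(\phi_t)$ that satisfies the following three assumptions. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $Df(0)$. Put $a_i=-\log|\lambda_i|$, ordered so that $a_1\le\dots\le a_d$, and write $\lambda^m=\prod_i\lambda_i^{m_i}$.

**Assumption 1 (Stable Analytic Loop).** The map $f$ is real-analytic near its fixed point $0$, we have $0<|\lambda_i|<1$ for all $i$, and $\phi_t\to0$.

**Assumption 2 (Nonresonance).** We have $\lambda^m\ne1$ for all $m\in\mathbb Z^d\setminus\{0\}$, and $\log^+(1/|1-\lambda^m|)=o(|m|^2)$ as $|m|\to\infty$.

By Poincaré's linearization theorem [19, Chapter 5], there is then a local biholomorphism $\Phi$ of $(\mathbb C^d,0)$ with
$$f(\Phi(y))=\Phi(\lambda_1y_1,\dots,\lambda_dy_d).$$
The components of $\Psi=\Phi^{-1}$ are the principal Koopman eigenfunctions.

**Assumption 3 (All Modes Present).** For large $t$, no component of $\Psi(\phi_t)$ is zero.

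Conditions of this kind are needed. If $f$ is linear and a mode is absent, or $\lambda^m=1$ for some $m\ne0$, then a nonzero polynomial vanishes on the whole orbit and $\mathcal E$ does not tend to zero. The next result, proved in Appendix A, shows that the assumptions hold generically for KCRL.

**Proposition 2 (Generic Validity).** *Suppose (2) holds, and the eigenvalues of $G(x_e)$ are nonzero and satisfy Assumption 2, as they do for almost every real matrix. Then Assumptions 1–3 hold for the loop (5), for almost every $S$ and almost every $(x_0,\xi_0)$.*

### 5.1 The Efficiency

Choose $t_0$ large and rescale each $y_i$ by $\Psi_i(\phi_{t_0})$. Then $\Phi$ is biholomorphic on a neighborhood of the polydisc $\{|y_i|\le2\}$, and $\phi_{t_0+t}=\Phi(\lambda_1^t,\dots,\lambda_d^t)$. Enlarge $B$ so that it contains the image of this polydisc.

For an entire function $g$, write $g\circ\Phi=\sum_\alpha c_\alpha(g)y^\alpha$. Then
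$$g(\phi_{t_0+t})=\sum_\alpha c_\alpha(g)(\lambda^\alpha)^t,\qquad \sum_\alpha|c_\alpha(g)|\le2^d\|g\|_B, \tag{6}$$
where the inequality follows from Cauchy's estimates. We call $a\cdot\alpha$ the *weight* of $\alpha$, so that $|\lambda^\alpha|=e^{-a\cdot\alpha}$.

**Definition 1.** For $g\ne0$, let $v(g)=\min\{a\cdot\alpha:c_\alpha(g)\neq0\}$. Set
$$\omega=\sup_P\frac{v(P)}{\deg P},\qquad \eta=\frac{a_1\cdots a_d}{\omega^d},$$
where $P$ ranges over nonconstant complex polynomials. We call $\eta$ the *efficiency* of the loop.

Since the numbers $\lambda^\alpha$ are distinct, $v(g)$ is the exponential decay rate of $g$ along the orbit.

Let $I_L=\{\alpha\in\mathbb Z_{\ge0}^d:a\cdot\alpha\le L\}$. Counting lattice points gives
$$N(L):=|I_L|\sim\frac{L^d}{d!\,a_1\cdots a_d},\qquad W(L):=\sum_{\alpha\in I_L}a\cdot\alpha\sim\frac{d}{d+1}\,LN(L). \tag{7}$$

A nonzero polynomial vanishes at $0$ to order at most its degree, so $\omega\le a_d$. If $\binom{k+d}{d}>N(L)$, then linear algebra gives a nonzero polynomial of degree at most $k$ with $v>L$. By (7), we conclude that
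$$(a_1\cdots a_d)^{1/d}\le\omega\le a_d. \tag{8}$$

### 5.2 What the Trajectory Reveals

We first show that $N(L)$ samples determine almost all the coefficients $c_\alpha$ with $\alpha\in I_L$. For $\alpha\in I_L$, define
$$\ell_\alpha(z)=\prod_{\beta\in I_L\setminus\{\alpha\}}\frac{z-\lambda^\beta}{\lambda^\alpha-\lambda^\beta}=\sum_{t<N(L)}\ell_{\alpha,t}z^t,\qquad D_\alpha=\sum_{\beta\in I_L}(a\cdot\beta-a\cdot\alpha)_+.$$
We claim that, uniformly in $\alpha\in I_L$,
$$\max_{|z|\le e^{-L}}|\ell_\alpha(z)|\le e^{-D_\alpha+o(L^{d+1})},\qquad \sum_t|\ell_{\alpha,t}|\le e^{W(L)-D_\alpha+o(L^{d+1})}. \tag{9}$$

To see this, write
$$|\lambda^\alpha-\lambda^\beta|=e^{-\min(a\cdot\alpha,\,a\cdot\beta)}\,|1-\lambda^{\pm(\alpha-\beta)}|,$$
with the sign chosen so that the last power has modulus at most one. If $|a\cdot(\alpha-\beta)|>1$, the last factor is at least $1-e^{-1}$. There are only $O(L^{d-1})$ other indices $\beta$, and for each of them the factor is at least $e^{-o(L^2)}$ by Assumption 2. The denominator of $\ell_\alpha$ therefore has modulus at least $e^{-W(L)+D_\alpha-o(L^{d+1})}$.

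For $|z|\le e^{-L}$, the numerator has modulus at most $2^{N(L)}e^{-W(L)+L}$. The moduli of its coefficients sum to at most $2^{N(L)}$. This proves (9).

**Proposition 3 (Recovery of Koopman Coefficients).** *Fix $\delta\in(0,1)$ and $C_0>0$. There is $c>0$ such that the following holds for all large $L$. If $g$ is entire, $\|g\|_B\le C_0$, and $|g(\phi_{t_0+t})|\le C_0e^{-W(L)}$ for $0\le t<N(L)$, then*
$$|c_\alpha(g)|\le e^{-cL^{d+1}}\qquad\text{whenever }a\cdot\alpha\le(1-\delta)L.$$

*Proof.* By (6),
$$c_\alpha(g)=\sum_t\ell_{\alpha,t}\,g(\phi_{t_0+t})-\sum_{\beta\notin I_L}c_\beta(g)\,\ell_\alpha(\lambda^\beta).$$
By (9), both sums are at most $e^{-D_\alpha+o(L^{d+1})}$ in modulus. For the stated $\alpha$,
$$D_\alpha\ge\tfrac{\delta L}2\big(N(L)-N((1-\tfrac\delta2)L)\big),$$
which is at least a positive multiple of $L^{d+1}$ by (7). ∎

Next we pass from these local coefficients to a bound on the whole ball. The definition of $\omega$ says that the coefficients of weight at most $\omega k$ determine a polynomial of degree $k$. We need this determination to be stable, and a slight increase of $\omega$ makes it so.

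We use two classical facts about plurisubharmonic (psh) functions on $\mathbb C^d$.

- *Compactness* [20, Theorem 3.2.12]. A sequence of psh functions that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a psh function.
- *The Hörmander–Bombieri theorem* [14]. If $\psi\not\equiv-\infty$ is psh, then some entire $Q\not\equiv0$ satisfies $\int|Q|^2e^{-\psi}(1+|z|^2)^{-3d}<\infty$.

**Proposition 4 (Stable Extrapolation).** *For every $w>\omega$ there is $C$ such that, for all $k\ge1$, every polynomial $P$ of degree at most $k$ satisfies*
$$\|P\|_B\le C^k\max_{a\cdot\alpha\le wk}|c_\alpha(P)|.$$

*Proof.* Suppose not. Then there are $k_j\ge1$ and polynomials $P_j$ of degree at most $k_j$, with $\|P_j\|_B=1$ and $|c_\alpha(P_j)|\le j^{-k_j}$ for all $\alpha\in I_{wk_j}$.

The psh functions $\psi_j=k_j^{-1}\log|P_j|$ have maximum $0$ on $B$. The maximum principle on complex lines through $0$ gives $\psi_j(z)\le\log^+(|z|/R)$. By compactness, a subsequence converges in $L^1_{\rm loc}$ and almost everywhere to a psh function $\psi\not\equiv-\infty$ with the same upper bound.

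On the unit polydisc put $\nu(y)=\max_i|y_i|^{1/a_i}$, so that $|y^\alpha|\le\nu(y)^{a\cdot\alpha}$. By (6),
$$|P_j(\Phi(y))|\le N(wk_j)\,j^{-k_j}+2^d\nu(y)^{wk_j}.$$
Take $k_j$-th roots. Since $N(wk)^{1/k}$ is bounded in $k$, the limit satisfies
$$\psi(\Phi(y))\le w\log\nu(y)+d\log2\quad\text{almost everywhere}. \tag{10}$$

Apply the Hörmander–Bombieri theorem to $2m\psi$, where $m$ is a positive integer. The growth bound on $\psi$ and the mean value inequality show that the resulting $Q$ is a polynomial of degree at most $m+3d$. By (10), $|Q\circ\Phi|^2\nu^{-2mw}$ is integrable on the unit polydisc.

The function $\nu$ depends only on the moduli $|y_i|$. Parseval's identity on tori therefore shows that $|y^\alpha|^2\nu^{-2mw}$ is integrable whenever $c_\alpha(Q)\ne0$. Its integral over $\{|y_i|<r^{a_i}\text{ for all }i\}$ is at least a positive constant times $r^{2(a\cdot\alpha+\sum_ia_i-mw)}$, and it must tend to $0$ with $r$. Hence
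$$mw-\sum_ia_i\le v(Q)\le\omega(m+3d).$$
This is false for large $m$. ∎

### 5.3 What the Trajectory Hides

For the converse, we take a polynomial that decays almost as fast as possible and correct it so that it vanishes exactly on the data.

**Proposition 5 (An Invisible Perturbation).** *Fix $\theta>1/\omega$. For all large $L$ there is $h\in\mathcal H$ with $\|h\|_{\mathcal H}\le1$ such that $h(\phi_t)=0$ for $t<N(L)$, and*
$$\sup_{t\ge0}|h(\phi_t)|\le e^{-W(L)+o(L^{d+1})},\qquad \|h\|_{\mathcal X}\ge e^{-\frac\theta2L\log L}.$$

*Proof.* Write $N=N(L)$ and fix a small $\delta\in(0,1)$.

*Step 1: building blocks.* Choose a nonconstant polynomial $Q$ with $\|Q\|_B=1$ and $v(Q)\ge(1-\delta)\omega\deg Q$. Put $U_*=Q^m$, where $m=\lceil(1+\delta)L/v(Q)\rceil$. Then
$$\|U_*\|_B=1,\qquad v(U_*)\ge(1+\delta)L,\qquad \deg U_*\le\frac{(1+\delta)L}{(1-\delta)\omega}+O(1).$$

For $\gamma\in I_L$, let $U_\gamma$ be the Taylor polynomial of $\Psi^\gamma$ at $0$ of degree $\lceil2L/a_1\rceil$. Then $U_\gamma\circ\Phi-y^\gamma$ contains only terms of weight above $2L$. Since $|\gamma|\le L/a_1$, Cauchy's estimates give $\|U_\gamma\|_B\le e^{O(L)}$.

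*Step 2: vanishing at late times.* Let $s=\lceil\delta L^d\rceil$. We seek $U=U_*+\sum_{\gamma\in I_L}b_\gamma U_\gamma$ that vanishes at $\phi_{t_0+s+t}$ for $0\le t<N$.

The $\ell_\alpha$ form a basis of the polynomials of degree less than $N$. By (6), the requirement is therefore equivalent to
$$b_\alpha+\sum_{a\cdot\beta\ge(1+\delta)L}c_\beta(U)\Big(\frac{\lambda^\beta}{\lambda^\alpha}\Big)^s\ell_\alpha(\lambda^\beta)=0\qquad(\alpha\in I_L).$$
By (9), each factor multiplying $c_\beta(U)$ has modulus at most $e^{-\delta^2L^{d+1}+o(L^{d+1})}$.

The system thus has the form $(I+\Delta)b=r$, where for large $L$ all entries of $\Delta$ and $r$ have modulus at most $e^{-\delta^2L^{d+1}/2}$. Its size is $O(L^d)$, so it has a solution with $|b_\gamma|\le2e^{-\delta^2L^{d+1}/2}$.

*Step 3: vanishing at early times.* By counting dimensions, some polynomial $q$ with $\|q\|_B=1$ and $\deg q\le(d!\,\delta)^{1/d}L+O(1)$ vanishes at $\phi_t$ for all $t<t_0+s$. Put $g=qU$. Then $g(\phi_t)=0$ for all $t<t_0+s+N$.

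If $\delta$ is small enough, there is $\theta'<\theta$ with $\deg(qU_*)\le\theta'L$ for large $L$. The remainder $q(U-U_*)$ has degree $O(L)$ and supremum at most $e^{-cL^{d+1}}$ on $B$. Applying (4) to the two parts separately gives
$$\|g\|_B\le2,\qquad\|g\|_{\mathcal X}\ge e^{-O(L)},\qquad\|g\|_{\mathcal F}\le e^{\frac{\theta'}2L\log L+O(L)}. \tag{11}$$

*Step 4: all remaining times.* Let $\chi(z)=\prod_{\gamma\in I_L}(z-\lambda^\gamma)$. For $t\ge N$, Newton's interpolation formula gives
$$z^t=r_t(z)+\chi(z)\,H_{t-N}\big(z,(\lambda^\gamma)_{\gamma\in I_L}\big),$$
where $\deg r_t<N$ and $H_j$ is the complete homogeneous symmetric polynomial of degree $j$.

Insert this into (6). The term $r_t$ contributes zero, because $g$ vanishes at $\phi_{t_0},\dots,\phi_{t_0+N-1}$. In the other term only indices $\beta\notin I_L$ contribute, and for these $|\chi(\lambda^\beta)|\le2^Ne^{-W(L)}$. Exactly one argument of $H_{t-N}$ equals $1$, so
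$$|H_{t-N}|\le\prod_{\gamma\ne0}(1-e^{-a\cdot\gamma})^{-1}<\infty.$$
Hence $|g(\phi_t)|\le C2^Ne^{-W(L)}$ for every $t$.

Finally, the orbit is real. Replace $g$ by its real or imaginary part on $\mathbb R^d$, whichever is larger on $\mathcal X$. Divide by the last bound in (11), which we may take to be at least $1$, and multiply by $e^{-|\phi|^2/2}$. The result is the required $h$. ∎

### 5.4 The Exact Rate

We can now combine the two directions.

**Theorem 1 (Learning Rate of a Stable Loop).** *Suppose Assumptions 1–3 hold. For $T\le\infty$ and $0\le\sigma<1$, not both $T=\infty$ and $\sigma=0$, let*
$$K=\min\left\{(d!\,\eta\,T)^{1/d},\ \Big(\frac{(d+1)!\,\eta}{d\,\omega}\log\frac1\sigma\Big)^{1/(d+1)}\right\}.$$
*Then, as $K\to\infty$,*
$$\log\frac1{\mathcal E(T,\sigma)}\ \sim\ \log\frac1{\mathcal E'(T,\sigma)}\ \sim\ \frac12K\log K.$$

*Proof.* By (7) and the definition of $K$,
$$N(\omega K)\le(1+o(1))T,\qquad W(\omega K)\le(1+o(1))\log(1/\sigma), \tag{12}$$
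and for each $(T,\sigma)$ at least one of these is an asymptotic equality. Fix $\delta\in(0,1)$.

*Upper bound on the error.* Fix $w>\omega$ and put $L=(1-\delta)\omega K$. For large $K$, (12) gives $t_0+N(L)\le T$ and $\sigma\le e^{-W(L)}$.

Let $h=e^{-|\phi|^2/2}g$ satisfy the constraints defining $\mathcal E$. By (3), Proposition 3 applies to $g$. Put $k=\lfloor(1-\delta)L/w\rfloor$. For $a\cdot\alpha\le wk$, Proposition 3 together with (3) and (6) gives
$$|c_\alpha(\mathsf T_kg)|\le e^{-cL^{d+1}}+C^kk^{-k/2}.$$
The first term is negligible because $d+1\ge2$. Proposition 4 and (3) now give $\|g\|_B\le C^kk^{-k/2}$. By Cauchy's estimates, a bound of the same form holds for $\|h\|_{\mathcal X}$ and $\|\nabla h\|_{\mathcal X}$.

Since $k\sim(1-\delta)^2(\omega/w)K$, the upper bound follows on letting $\delta\downarrow0$ and $w\downarrow\omega$.

*Lower bound on the error.* Put $L=(1+\delta)\omega K$ and take $h$ from Proposition 5. If the first relation in (12) is the equality, then $N(L)\ge T$ for large $K$, and $h$ vanishes on all the data. If the second is the equality, then $\sup_t|h(\phi_t)|\le\sigma$ for large $K$.

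In both cases $\mathcal E\ge e^{-\frac\theta2L\log L}$. Since $h(\phi_0)=0$, we also have $\|\nabla h\|_{\mathcal X}\ge\|h\|_{\mathcal X}/\operatorname{diam}\mathcal X$. Let $\delta\downarrow0$ and $\theta\downarrow1/\omega$. ∎

With exact data, the number of steps needed to reach model or Jacobian accuracy $\varepsilon$ is therefore
$$T(\varepsilon)\sim\frac1{\eta}\cdot\frac1{d!}\left(\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^d. \tag{13}$$
A learner who may query $F$ adaptively at arbitrary points of $\mathcal X$ needs the same number with $\eta=1$. This is a standard argument, recalled in Appendix A, and it explains the name efficiency.

**Remark 1.** The analysis in [1] asks for $\tilde O(\varepsilon^{-6})$ persistently exciting samples to reach Jacobian accuracy $\varepsilon$. It concerns a random-feature estimator and does not exploit exact data. Theorem 1 shows what the absence of excitation costs: accuracy $\varepsilon$ needs $\log(1/\sigma)$ of order $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{d+1}$. Thus polylogarithmically many digits suffice, but no power $\sigma=\varepsilon^C$ does, however long the loop runs.

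### 5.5 Which Loops Are Most Informative

**Theorem 2 (Nonlinearity Helps).** *Fix a matrix $Df(0)$ whose eigenvalues satisfy Assumptions 1 and 2.*

*(i) Every $f$ satisfies $\prod_i(a_i/a_d)\le\eta\le1$. The lower bound is attained when $f$ is linear.*

*(ii) The efficiency depends only on the Taylor coefficients of $f$ of order at most $J=\lfloor a_d/a_1\rfloor$. There is a number $\eta_*(a)$, depending only on $a=(a_1,\dots,a_d)$, such that $\eta\le\eta_*(a)$ for every $f$. Equality holds for Lebesgue-almost every choice of the coefficients of orders $2,\dots,J$.*

*(iii) We have $\eta_*(a)\ge2^{1-d}$ for all $a$, and no larger constant is possible.*

The proof is in Appendix B. A linear loop has $\eta\le a_1/a_d$, so the advantage of generic nonlinearity is unbounded. Part (i) also gives a design rule: placing all poles at nearly the same modulus makes $\eta$ close to $1$, whatever the nonlinearity.

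The genericity in (ii) refers to all Taylor coefficients of $f$. These are free parameters of the system when $p=0$. The linear probe (5) restricts them, so a probed loop need not attain $\eta_*$.

For the planar case, let $1,1,2,5,13,34,\dots$ be the odd-indexed Fibonacci numbers. Let
$$r_0,r_1,r_2,r_3,\ldots=1,\ 4,\ \tfrac{25}4,\ \tfrac{169}{25},\ \dots$$
be the squared ratios of consecutive terms. They increase to $\varphi^4$, where $\varphi$ is the golden ratio.

**Theorem 3 (Planar Loops).** *Let $d=2$ and suppose Assumptions 1–3 hold. If the eigenvalues are not real, then $\eta=1$. If they are real, put $\tau=a_2/a_1$. Then a linear loop has $\eta=1/\tau$, while almost every loop has*
$$\eta=\tau/\hat\mu(\tau)^2,$$
*where $\hat\mu$ is the function of Dumnicki et al. [10]. In particular, the generic efficiency takes the following values.*

| Range of $\tau$ | Generic efficiency |
|---|---|
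| $[r_j,r_{j+1}]$, $j\ge0$ | $\max\{r_j/\tau,\ \tau/r_{j+1}\}$ |
| $[\varphi^4,7]$ | $9\tau/(1+\tau)^2$ |
| $[7,64/9]$ | $9\tau/64$ |
| $[9,\infty)$ | $1$ |

The proof is in Appendix B. The last row relies on the recent preprint [12], and nothing else in this paper does. It says that a generic planar loop with well-separated time scales is asymptotically a perfect experiment, while its linearization needs $\tau$ times as many samples.

## 6 Conclusions and Future Work

A Krasovskii-stable loop is never persistently exciting, yet generically it keeps identifying the system within a constant factor of the optimal sample count. That factor is set by how fast polynomial observables can decay along the trajectory. The real cost of stability is measurement precision.

Our results are asymptotic, and the constant in Proposition 4 is not effective, so useful finite-$T$ bounds remain to be found. We assume that a stabilizing policy is already available, and we do not treat process noise or resonant spectra. Finally, Theorem 3 turns the planar efficiency for $64/9<\tau<9$ into a question about plane curves, which we do not settle.

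## Appendix A: Proofs for the Learning Framework

### A.1 Proof of Proposition 1

(i) The true $F_i$ is feasible in Algorithm 1, so $h=\hat F_i-F_i$ has $\|h\|_{\mathcal H}\le2\|F_i^1\|_{\mathcal H}$. Also $|h(\tilde\phi_t)|\le2(1+L_F)\sigma$. Since $\nabla h$ is bounded, $|h(\phi_t)|\le C\sigma$. A fixed multiple of $h$ therefore satisfies the constraints defining $\mathcal E$ and $\mathcal E'$.

(ii) Take $h$ attaining at least half of the supremum that defines $\mathcal E$, or $\mathcal E'$ for the Jacobian statement. Put $F'=F+rhe_1$, where $e_1$ is the first coordinate vector.

The Jacobian of $x\mapsto F'(x,\pi(x)+\xi)$ differs from $G(x)$ by $O(r+|\xi|)$, uniformly in $x$ and $h$. For small $r$ and $|\xi_0|$, constraint (2) therefore holds with margin $\epsilon/2$, and all these maps contract $|\cdot|_M$ by a common factor $\rho<1$.

Run both systems from the same initial condition. For $t<T$,
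$$|x'_{t+1}-x_{t+1}|_M\le\rho\,|x'_t-x_t|_M+Cr|h(\phi_t)|.$$
The states, and hence the inputs, differ by at most $Cr\sigma/(1-\rho)$. This is at most $\sigma$ for a sufficiently small fixed $r$. ∎

### A.2 Proof of Proposition 2

In the coordinates $(x,\xi)$, the map $f$ is $(x,\xi)\mapsto(F(x,\pi(x)+\xi),S\xi)$. Its eigenvalues at the equilibrium are those of $G(x_e)$ and of $S$. Contraction and the Lipschitz bound on $F$ give
$$|x_{t+1}-x_e|_M\le\rho\,|x_t-x_e|_M+C|\xi_t|$$
for some $\rho<1$. This proves Assumption 1.

For Assumption 2, suppose that $m$ has a nonzero entry corresponding to $S$. Then $\log|\lambda^m|$ is an affine function of the numbers $\log S_{ii}$ with a nonzero integer coefficient. On any compact set of parameters, the condition $|1-\lambda^m|<|m|^{-d-1}$ thus has measure $O(|m|^{-d-1})$, and the condition $\lambda^m=1$ has measure zero. The Borel–Cantelli lemma gives Assumption 2 for almost every $S$, the remaining $m$ being covered by hypothesis.

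The same argument applies to almost every real matrix. Near an invertible matrix with simple spectrum, the log-moduli of the eigenvalues and the angles of the conjugate pairs form part of a coordinate system. For $m\neq0$, either $\log|\lambda^m|$ is a nonzero integer linear form in the log-moduli, or $\arg\lambda^m$ is one in the angles.

For Assumption 3, the real zeros of $\Psi_1\cdots\Psi_d$ near $0$ form a null set $Z$. The map $f$ is analytic on $\mathbb R^d$ and $\det Df\not\equiv0$, so preimages of null sets are null. Hence $\bigcup_tf^{-t}(Z)$ is null. ∎

### A.3 The Adaptive Benchmark

Let $K=(d!\,T)^{1/d}$. The $T$ points queried by a deterministic method when every answer is zero are zeros of a nonzero real polynomial $P$ of degree at most $K+1$. The method cannot distinguish the two functions $\pm e^{-|\phi|^2/2}P/\|P\|_{\mathcal F}$. By (4), its error is at least $e^{-(1/2+o(1))K\log K}$.

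Conversely, let $k$ be the largest integer with $\binom{k+d}d\le T$, so that $k\sim K$. Query $\binom{k+d}d$ points of $\mathcal X$ that maximize the modulus of the Vandermonde determinant in degree $k$. Their Lagrange polynomials are bounded by $1$ on $\mathcal X$. By (3), interpolating $g=e^{|\phi|^2/2}h$ at these points has error at most $(1+T)C^kk^{-k/2}\|h\|_{\mathcal H}$. This gives (13) with $\eta=1$. The Jacobian version follows from (4) and Cauchy's estimates. ∎

## Appendix B: Proofs for the Efficiency

For a vector $b$ of positive weights and a nonzero power series $g$, let $v_b(g)$ be the least weight $b\cdot\alpha$ of a monomial of $g$. For a polynomial, let $\deg_b$ be the greatest such weight. For any biholomorphic germ $\Phi$ of $(\mathbb C^d,0)$, put
$$\omega_a(\Phi)=\sup_P\frac{v_a(P\circ\Phi)}{\deg P}.$$

Call $b$ *admissible* if, for every $k$, some germ $\Phi$ satisfies $v_b(P\circ\Phi)\le k$ for all nonzero $P$ of degree at most $k$. Admissibility is preserved when the weights are permuted or decreased.

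### B.1 Proof of Theorem 2

**(i)** The bounds restate (8). If $f$ is linear, then $\Psi_d$ is a linear form with $v(\Psi_d)=a_d$, so $\omega=a_d$.

**(ii)** A substitution $y\mapsto y+O(|y|^{J+1})$ cannot lower $v_a$, because $(J+1)a_1>a_d$. Neither can its inverse. Hence $v_a(P\circ\Phi)$ depends only on the $J$-jet of $\Phi$, meaning its Taylor coefficients of order at most $J$.

Composing $\Phi$ on the left with an invertible linear map preserves degrees. We may therefore take $D\Phi(0)$ to be a fixed eigenvector matrix $V$ of $Df(0)$.

Solve the conjugacy equation order by order. The only divisors are the nonzero constants $\lambda^\alpha-\lambda_i$ with $|\alpha|\ge2$. This gives a polynomial bijection from complex $J$-jets of $f$ with the given linear part to complex $J$-jets of $\Phi$ with linear part $V$. In particular, $\eta$ depends only on the $J$-jet of $f$.

Let $\omega_*=\inf\{w:a/w\text{ is admissible}\}$. The vector $a/\omega_a(\Phi)$ is always admissible, so $\omega_a(\Phi)\ge\omega_*$.

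Now fix $w>\omega_*$ and $k$. Consider the condition that $v_a(P\circ\Phi)\le wk$ for all nonzero $P$ of degree at most $k$. It says that the linear map $P\mapsto(c_\alpha(P))_{\alpha\in I_{wk}}$ is injective. Represent each jet of $\Phi$ by its Taylor polynomial. The matrix of this map is then polynomial in the jet, and it is injective for at least one jet by admissibility. So it fails to be injective only on a proper algebraic subset of the complex jets of $f$.

The real points of such a subset have measure zero. Taking the union over $k$ and rational $w>\omega_*$ gives $\omega=\omega_*$ for almost every real jet. This proves (ii) with $\eta_*=a_1\cdots a_d/\omega_*^d$. It also shows that $\omega_*=\min_\Phi\omega_a(\Phi)$.

**(iii)** We first prove a rule for changing weights.

*Claim. If $b$ is admissible and $b_2\le2b_1$, then $b'=(b_2/2,\,2b_1,\,b_3,\dots,b_d)$ is admissible.*

Let $\Theta(y)=(y_1,y_2+y_1^2,y_3,\dots,y_d)$. We show that every nonzero polynomial $Q$ satisfies
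$$v_{b'}(Q\circ\Theta)\le\deg_bQ. \tag{14}$$
Write $Q=(y_2-y_1^2)^rQ_1$ with $Q_1(y_1,y_1^2,y_3,\dots)\not\equiv0$. Then $\deg_bQ=2rb_1+\deg_bQ_1$. The polynomial $Q\circ\Theta$ contains a monomial $y_2^ry_1^{i+2j}y'$, where $y_1^iy_2^jy'$ occurs in $Q_1$ and $y'$ is a monomial in the remaining variables. Since $(i+2j)b_2/2\le ib_1+jb_2$, inequality (14) follows.

Fix $k$ and a germ $\Phi$ that works for $b$ and $k$. The space $\{P\circ\Phi:\deg P\le k\}$ has a basis $(g_j)$, adapted to the filtration by $v_b$, whose lowest-weight parts $g_j^0$ are linearly independent. Every nonzero combination of the $g_j^0$ has $\deg_b\le k$. By (14), the truncations of the $g_j^0\circ\Theta$ to $b'$-weight at most $k$ are linearly independent.

Put $\Sigma_\varepsilon(y)=(\varepsilon^{b_1}y_1,\dots,\varepsilon^{b_d}y_d)$. As $\varepsilon\downarrow0$, the series $\varepsilon^{-v_b(g_j)}g_j\circ\Sigma_\varepsilon$ converges coefficientwise to $g_j^0$. Linear independence of the truncations is an open condition on finitely many coefficients. Thus $\Phi\circ\Sigma_\varepsilon\circ\Theta$ works for $b'$ and $k$ when $\varepsilon$ is small. This proves the claim.

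The vector $(1,\dots,1)$ is admissible. By the claim and a permutation, we may double a weight that is at least $1$ while halving another that is at most $1$. Repeating this shows that $(2^{e_1},\dots,2^{e_d})$ is admissible for all integers $e_i$ with sum zero. By monotonicity, the same holds when the sum is negative.

Let $w$ be the least positive number for which the integers $e_i=\lceil\log_2(a_i/w)\rceil$ satisfy $\sum_ie_i\le0$. Then $a/w$ is admissible. Let $r$ be the number of indices with $\log_2(a_i/w)=e_i$. Slightly decreasing $w$ raises $\sum_ie_i$ by $r$, so minimality gives $\sum_ie_i+r\ge1$. Therefore
$$\log_2\eta_*\ \ge\ \sum_i\log_2\frac{a_i}w\ \ge\ \sum_ie_i-(d-r)\ \ge\ 1-d.$$

For sharpness, suppose $a_d\le2a_1$. The linear part of $\Psi_d$ differs from $\Psi_d$ by terms of weight at least $2a_1$, so it has $v\ge a_d$. Hence $\omega=a_d$ for every $f$. Letting $a\to(1,\dots,1,2)$ through nonresonant spectra in this range gives $\eta_*\to2^{1-d}$. ∎

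### B.2 Proof of Theorem 3

Non-real eigenvalues have $a_1=a_2$, so $\eta=1$ by Theorem 2(i). The same statement gives $\eta=1/\tau$ for linear loops.

We recall the definition from [10]. For a series $\zeta$ with $\zeta(0)=0$ and for $\tau\ge1$, let $v(\zeta,\tau;\cdot)$ be the monomial valuation with weights $(1,\tau)$ in the coordinates $(z_1,\,z_2-\zeta(z_1))$. Put
$$\hat\mu(\zeta,\tau)=\lim_{k\to\infty}\frac1k\max_{0\ne P,\ \deg P\le k}v(\zeta,\tau;P).$$
By superadditivity, this equals $\sup_Pv(\zeta,\tau;P)/\deg P$. The number $\hat\mu(\tau)$ is its minimum over $\zeta$, attained for very general $\zeta$.

Given a germ $\Phi$, make a linear change of coordinates so that $D\Phi(0)=I$. The curve $\Phi(\cdot,0)$, which is the slow invariant curve of the loop, is a graph $z_2=\zeta(z_1)$. The function $z_2-\zeta(z_1)$ equals $y_2$ times a unit.

Every function vanishing at $0$ has weight at least $a_1$. So neither the change from $(y_1,y_2)$ to $(z_1,z_2-\zeta(z_1))$ nor its inverse lowers weights, and
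$$v_a(P\circ\Phi)=a_1\,v(\zeta,\tau;P).$$
Conversely, every finite jet of $\zeta$ arises from $\Phi(y)=(y_1,y_2+\zeta(y_1))$. Hence $\omega_*=a_1\hat\mu(\tau)$ and $\eta_*=\tau/\hat\mu(\tau)^2$.

Theorem C of [10] states that
$$\hat\mu(\tau)=\begin{cases}\min\{\tau/\sqrt{r_j},\ \sqrt{r_{j+1}}\}&\text{on }[r_j,r_{j+1}],\\ (1+\tau)/3&\text{on }[\varphi^4,7],\\ 8/3&\text{on }[7,64/9].\end{cases}$$
Theorem C of [12] gives $\hat\mu(\tau)=\sqrt\tau$ for rational $\tau>9$. Since $\hat\mu$ is continuous [10, Corollary 2.20], this extends to all $\tau\ge9$. Substituting these values gives the table. ∎
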